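\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Regret}_\gamma(T)}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\clip}{\mathrm{clip}_{[0,H]}}

\title{Kernelized Q-Learning with the Optimal Price of Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a kernelized Q-learning algorithm whose regret bound places no assumption on the transitions. For the Gaussian RBF kernel, if the optimal Q-function is within an unknown distance $\epsilon_*$ of a ball in the kernel space, the regret along one trajectory of length $T$ is at most $(2+\zeta)\epsilon_*T+\sqrt T\,\mathrm{polylog}(T)$, for every discount factor and every $\zeta>0$. The constant $2$ is optimal. In deterministic environments the factor $\sqrt T$ disappears. Under the model assumption of Liu and Su (2022), the same technique lowers the horizon dependence of their bound from $(1-\gamma)^{-5/2}$ to $(1-\gamma)^{-1}$ for every kernel. For the Gaussian kernel it also replaces their approximation term $\epsilon dT/(1-\gamma)^{5/2}$ by the optimal $\Oh(\epsilon T/(1-\gamma))$. The main tool is an online kernel regression whose weight matrix has absolute row and column sums at most slightly above one, on every input sequence.
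\end{abstract}

\section{Introduction}
A Q-learning agent regresses on its own earlier estimates. If the regression is linear in its targets, as kernel ridge regression is, the update has the form
\begin{equation}\label{eq:update}
\widehat Q_t(x)=\sum_{i<t}w_{t,i}(x)\,(r_i+\gamma v_{i+1}),
\end{equation}
where $x$ is a state-action pair, $r_i$ is the $i$th reward, and $v_{i+1}$ estimates the value of the state that followed. \citet{liu} studied this update with ridge weights, assuming that rewards and transitions are represented in a reproducing kernel Hilbert space (RKHS) with norm $\rho$ and error $\epsilon$. Write $H=1/(1-\gamma)$. With unit regularization and up to logarithms, their main theorem bounds the regret by
\begin{equation}\label{eq:old}
H^{5/2}\Big(\rho\sqrt{dT}+\epsilon\,dT+\sigma\sqrt{d(d+c)T}\Big),
\end{equation}
where $d$ is an effective dimension, $c$ is a log-covering number, and $\sigma$ measures stochasticity.

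The middle term of \eqref{eq:old} is the one that learning never removes. For an infinite-dimensional kernel, $d$ grows with $T$, so for any fixed $\epsilon>0$ the bound eventually says nothing. The assumption is also demanding: deterministic continuous dynamics typically force $\epsilon\ge1$ (Remark~\ref{rem:det}).

We address both problems by changing the weights in \eqref{eq:update}. Our weights reproduce functions of the RKHS, and the absolute row sums and column sums of the matrix $[w_{t,i}(x_t)]$ are bounded by a number $A$ that can be taken close to $1$ (Lemma~\ref{lem:weights}). The row bound stops a single regression from amplifying the approximation error. The column bound limits how much an inaccurate estimate is fed back into later ones. When $\gamma A<1$, these properties give a regret bound that involves only the approximation error $\epsilon_*$ of the optimal Q-function (Theorem~\ref{thm:main}). The coefficient of $\epsilon_*T$ is arbitrarily close to $2$, with no dimension or horizon factor, and no algorithm can do better (Theorem~\ref{thm:lower}).

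The cost is that the other terms involve the dimension of a power of the kernel, with an exponent proportional to $H\ln T$. Under the assumption of \citet{liu}, any exponent can be used (Theorem~\ref{thm:model}). Exponent one improves all three terms of \eqref{eq:old} for every kernel (Corollary~\ref{cor:any}). We work out linear and Gaussian RBF kernels in Corollaries~\ref{cor:linear} and~\ref{cor:gauss}.

\section{Related Work}
\subsection{Reinforcement Learning}
Kernel regret bounds were proved by \citet{yang} for episodic problems and by \citet{liu} for discounted ones. \citet{vakili} asked for the optimal rates, and \citet{hu} determined them for well-specified episodic Sobolev models. We do not improve those rates. Our subject is approximation error.

For linear models, the approximation error is multiplied by the dimension $d$ in \citet{jin20} and by $\sqrt d$ in \citet{zanette}. \citet{vial} remove the need to know it. All of these works constrain the transitions or the Bellman operator. If only the optimal Q-function is linear, a cost exponential in the dimension or the horizon is unavoidable in general \citep{weisza}, although deterministic systems are easier \citep{wen,du}.

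Theorem~\ref{thm:main} is closest to \citet{dong}. For episodic Q-learning with state aggregation, they obtain a per-step loss that is a constant multiple of a known approximation error, with arbitrary transitions. Discretizing an $m$-dimensional domain in that way leads to a statistical term of order $T^{(m+1)/(m+2)}$, as in \citet{song}. For the Gaussian kernel we obtain $\sqrt T\,\mathrm{polylog}(T)$ together with the optimal constant. We know of no earlier result that does so.

Several ingredients have precedents. Row sums control the stability of the averagers of \citet{gordon}, and column sums $1+1/H$ drive the tabular analysis of \citet{jin18}. Our weights adapt the de la Vall\'ee Poussin kernel and Nevai's normalized square of the Christoffel--Darboux kernel \citep[see][]{simon}. Equalizing leverage by reweighting goes back to \citet{lewis}. Tensor powers were used to approximate norms by \citet{barvinok} and for planning under realizability by \citet{weiszb}. The planning schedule of Algorithm~\ref{alg:model} follows \citet{hong}.

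\subsection{Bandits}
In misspecified linear bandits with many actions, a factor of about $\sqrt d$ on the approximation error is necessary \citep{lattimore}. With few actions it can be replaced by the square root of their number \citep{foster}. For kernel bandits, \citet{bogunovic} obtain the square root of the information gain, and \citet{maran} reduce this to a logarithmic or polylogarithmic factor for a large class of kernels. Bandit estimates are never reused as regression targets, so column sums play no role in those analyses.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\Oh(\cdot)$ hides only absolute constants and $[T]=\{1,\dots,T\}$. Let $\K$ be a measurable kernel on $X$ with $\K(x,x)\le1$ and separable RKHS $\mathcal H$, and write $\K_x=\K(x,\cdot)$. Let $\|\cdot\|_+$ be the norm of the RKHS of $1+\K$. Then $\|1\|_+\le1$ and $\|f\|_+\le\|f\|_{\mathcal H}$.

Fix $T$, $H\ge1$, a scale $0<\lambda\le T/2$, and an integer $J\ge1$. Put
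\[
\delta=\sqrt{\lambda/T},\qquad \kappa=(1+\K)/\delta^2,\qquad \Lambda=2/\delta^2\ge4 .
\]
The pointwise power $\kappa^j$ has the feature map $\phi_j(x)=\big((1,\K_x)/\delta\big)^{\otimes j}$, with $\phi_0=1$ and $\|\phi_j(x)\|^2\le\Lambda^j$. Pairing the first tensor factor with $(\delta,0)$ shows that
\begin{equation}\label{eq:nested}
\phi_j(x)=\Pi_j\phi_{j+1}(x)\quad\text{for a linear map $\Pi_j$ of norm at most }\delta .
\end{equation}
In particular $\kappa^j\preceq\delta^2\kappa^{j+1}$ as kernels.

Given a map $\psi$ from $X$ into the unit ball of $\mathbb R^m$, the \emph{linear kernel} is $\psi(x)^\top\psi(x')$ and the \emph{Gaussian RBF kernel} is $e^{-\eta\|\psi(x)-\psi(x')\|^2}$.

\subsection{Pseudo Dimension and Covering Number}
\begin{definition}
The pseudo dimension of degree $n$ of $x_{1:T}$ is
\[
d_n(x_{1:T})=\ln\det\Big(I+\tfrac1T\big[\kappa(x_i,x_k)^n\big]_{i,k\in[T]}\Big).
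\]
\end{definition}

The next quantity is needed for Theorem~\ref{thm:model} but not for Theorem~\ref{thm:main}.

\begin{definition}
Let $\mathcal G$ consist of the functions $x\mapsto\langle\phi_J(x),W\phi_J(x)\rangle$ with $\|W\|_{\rm op}\le1$ and $\|W\|_{\rm HS}\le\Lambda^{J/2}$. Let $c_J$ be the logarithm of its covering number in supremum norm at radius $\iota=2/(H\Lambda^J)$.
\end{definition}

In degree one, both are controlled by the quantities of \citet{liu}. Their $d_\lambda\ge1$ is a bound on $\mathrm{tr}((\mathfrak K+\lambda I)^{-1}\mathfrak K)$, where $\mathfrak K=[\K(x_i,x_k)]$. Their $c_\lambda$ is a bound on the sum of two log-covering numbers in supremum norm. The first is that of the unit ball of $\mathcal H$ at radius $\lambda^2/(4HT^2)$. The second is that of $\{x\mapsto\langle\K_x,W\K_x\rangle:\|W\|_{\rm HS}\le1\}$ at radius $\lambda^3/(32H(T+\lambda)^3)$. Put $\bar d=d_\lambda\ln\frac{e(T+\lambda)}\lambda$.

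\begin{lemma}\label{lem:dim}
\begin{enumerate}
\item[\rm(I)] For every kernel, $d_1\le2\bar d$ and $c_1\le c_\lambda+\ln(5HT^2/\lambda^2)$.
\item[\rm(II)] For the linear kernel, $d_n\le\binom{m+n}n\ln(1+\Lambda^n)$ and $c_J\le\binom{m+2J}{2J}\ln(1+H\Lambda^{2J})$.
\item[\rm(III)] For the Gaussian RBF kernel, $d_{2J-1}$ and $c_J/J$ are at most $\big(\Oh(J(\eta+\ln(HT\Lambda)))\big)^{m+1}$.
\end{enumerate}
\end{lemma}

\subsection{Concentration}
\begin{lemma}[\citealp{abbasi,whitehouse}]\label{lem:self}
Let $(\Phi_i)$ be a predictable sequence in a separable Hilbert space. Let $(\xi_i)$ be adapted, conditionally centered and conditionally $\varsigma$-sub-Gaussian. Put $S_n=I+\sum_{i\le n}\Phi_i\Phi_i^*$. With probability at least $1-p$, for all $n$,
\[
\Big\|S_n^{-1/2}\sum_{i\le n}\xi_i\Phi_i\Big\|^2\le\varsigma^2\big(\ln\det S_n+2\ln(1/p)\big).
\]
\end{lemma}

\section{Setup}
We use the protocol and the regret of \citet{liu}. A Markov decision process (MDP) has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, and rewards $r_*:X\to[0,1]$, where $X=\mathcal S\times\mathcal A$. At step $t$ the learner sees $s_t$, chooses $x_t=(s_t,a_t)$, receives $r_t=r_*(x_t)$, and moves to $s_{t+1}\sim\mathbb P(x_t)$. There are no resets.

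Write $M_*V(x)=\mathbb E_{s'\sim\mathbb P(x)}V(s')$ and $\mathcal TV=r_*+\gamma M_*V$, and let $H=1/(1-\gamma)$. The optimal values satisfy $Q_*=\mathcal TV_*$ and $V_*=\max_aQ_*(\cdot,a)$. The regret is
\[
\Reg=(1-\gamma)\sum_{t=1}^T\Big(V_*(s_t)-\sum_{k\ge t}\gamma^{k-t}r_k\Big)\le T,
\]
where the actions after step $T$ are arbitrary. We fix $\sigma\in[0,1]$ such that $V(s')-M_*V(x)$ is $\sigma$-sub-Gaussian for all $x$ and all $\|V\|_\infty\le1$. The value $1$ is always valid, and $0$ is valid for deterministic MDPs.

For a radius $R\ge1$ chosen by the learner, define
\[
\epsilon_*=\min_{\|f\|_+\le R}\|Q_*-f\|_\infty .
\]
The minimum exists by weak compactness of the ball.

The \emph{$(\rho,\epsilon)$-model assumption} of \citet{liu}, with $\rho\ge1-\gamma$, asks for $r\in\mathcal H$ and a linear map $M$ into $\mathcal H$ such that, whenever $\|V\|_\infty\le1$,
\[
\|r\|_{\mathcal H},\ \|MV\|_{\mathcal H}\le\rho,\qquad \|r-r_*\|_\infty,\ \|MV-M_*V\|_\infty\le\epsilon .
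\]
Since $1+\gamma H=H$, it implies for every measurable $V:\mathcal S\to[0,H]$ that
\begin{equation}\label{eq:complete}
\|r+\gamma MV\|_+\le\rho H,\qquad\|\mathcal TV-(r+\gamma MV)\|_\infty\le\epsilon H .
\end{equation}
In particular, $\epsilon_*\le\epsilon H$ when $R=\rho H$.

\begin{remark}\label{rem:det}
There is no converse. If $x$ and $x'$ have distinct deterministic successors, then testing with $V=\pm1$ on those successors gives $2\le2\epsilon+\rho\|\K_x-\K_{x'}\|_{\mathcal H}$. So $\epsilon\ge1$ if such pairs can be arbitrarily close. On the other hand, take any transitions and any $f$ with $\|f\|_+\le R$ and $|f-H/2|\le1/4$. The reward $r_*=f-\gamma M_*\max_af(\cdot,a)$ lies in $[0,1]$ and gives $Q_*=f$, so $\epsilon_*=0$.
\end{remark}

\section{Algorithm}
\subsection{Balanced Weights}
Put
\[
\alpha=\frac1{4T},\qquad A=(4T)^{1/(2J)} .
\]
Each visited point $x_i$ receives a mass $\nu_i>0$. Given the masses before step $t$, define for $0\le j\le J$
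\[
\Sigma_{t,j}=I+\sum_{i<t}\nu_i\phi_j(x_i)\phi_j(x_i)^*,\qquad G_{t,j}(x,x')=\langle\phi_j(x),\Sigma_{t,j}^{-1}\phi_j(x')\rangle .
\]
For a query $x$, let $\nu_t(x)>0$ solve
\begin{equation}\label{eq:balance}
\sum_{j=0}^JA^{-2j}\ell_{t,j}(x)=\alpha,\qquad\text{where}\quad \ell_{t,j}(x)=\frac{\nu_t(x)G_{t,j}(x,x)}{1+\nu_t(x)G_{t,j}(x,x)} .
\end{equation}
The left side increases strictly from $0$ to a limit above $1$, so there is exactly one solution. Set $\nu_t=\nu_t(x_t)$, $L_t(x)=\ell_{t,J}(x)$, $L_t=L_t(x_t)$, and $L_0=0$. For $i<t$ the \emph{balanced weights} are
\begin{equation}\label{eq:w}
w_{t,i}(x)=\frac{\nu_t(x)\nu_i}\alpha\sum_{j<J}A^{-2j}\big(1-\ell_{t,j}(x)\big)\big(1-\ell_{t,j+1}(x)\big)\,G_{t,j}(x,x_i)\,G_{t,j+1}(x,x_i).
\end{equation}
Sums over $j<J$ start at $j=0$. We also write
\[
A_t(x)=\frac1\alpha\sum_{j<J}A^{-2j}\sqrt{\ell_{t,j}(x)\ell_{t,j+1}(x)} .
\]

\begin{lemma}\label{lem:weights}
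For every sequence $x_{1:T}$, every $t\in[T]$ and every $x\in X$:
\begin{enumerate}
\item[\rm(I)] $\sum_{i<t}|w_{t,i}(x)|\le A_t(x)\le\min\{A,\ 2+3\sqrt{TL_t(x)}\}$.
\item[\rm(II)] $\sum_{k=i+1}^T|w_{k,i}(x_k)|\le A$ for every $i$.
\item[\rm(III)] $\big|\sum_{i<t}w_{t,i}(x)f(x_i)-f(x)\big|\le\delta A_t(x)\|f\|_++2L_t(x)|f(x)|$ for every $f$ in the RKHS of $1+\K$.
\item[\rm(IV)] $|w_{t,i}(x)|\le\sqrt{L_t(x)L_i}$ for $i<t$, and $\sum_{k=1}^TL_k\le d_{2J-1}(x_{1:T})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $(x_i)$ be predictable and let $(\xi_i)$ be as in Lemma~\ref{lem:self}. With probability at least $1-p$, for all $n<t\le T$ and all $x$,
\[
\Big|\sum_{i\le n}w_{t,i}(x)\xi_i\Big|\le\varsigma\sqrt{L_t(x)\big(d_{2J-1}(x_{1:T})+2\ln(1/p)\big)} .
\]
\end{lemma}

\subsection{Two Ways to Use the Weights}
Algorithm~\ref{alg:main} stores an estimate $v_t$ of $V_*(s_t)$ and a radius $\omega_t$, and never revises them. The weights can be negative, so radii are propagated through their absolute values. The latest transition is left out because its target involves $v_t$.

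\begin{algorithm}[ht]
\caption{Balanced kernelized Q-learning}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $T,\gamma,\K,\lambda,J,R,\beta$.
\For{$t=1,\dots,T$}
\For{$x\in\{s_t\}\times\mathcal A$}
\State $b_t(x)=A\delta R+2H\big(2L_t(x)+\sqrt{L_t(x)L_{t-1}}\big)+\beta\sqrt{L_t(x)}$.
\State $\widehat Q_t(x)=\sum_{i\le t-2}w_{t,i}(x)(r_i+\gamma v_{i+1})$.
\State $\Gamma_t(x)=b_t(x)+\gamma\sum_{i\le t-2}|w_{t,i}(x)|\,\omega_{i+1}$.
\EndFor
\State Play $a_t\in\arg\max_a(\widehat Q_t+\Gamma_t)(s_t,a)$. Store $v_t=\widehat Q_t(x_t)$ and $\omega_t=\Gamma_t(x_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each $G_{t,j}$ is a Gaussian process posterior covariance for the kernel $\kappa^j$ with noise variances $1/\nu_i$. By maintaining the $J+1$ inverse Gram matrices, the algorithm uses $\Oh(J|\mathcal A|T^3)$ arithmetic operations and $\Oh(|\mathcal A|T^2)$ kernel evaluations. It also solves the monotone scalar equation \eqref{eq:balance} $|\mathcal A|T$ times; we treat these solutions as exact.

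Algorithm~\ref{alg:model} is meant for the model assumption. It recomputes its targets from time to time, which allows $\gamma A\ge1$. It uses the bonus
\[
b'_t(x)=H(\hat\epsilon+801\rho\delta)\big(1+A_t(x)\big)+4HL_t(x)+\beta\sqrt{L_t(x)} .
\]
Its value functions are evaluated only at visited states, so its operation count is also polynomial.

\begin{algorithm}[ht]
\caption{Balanced weights with recomputed targets}\label{alg:model}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $T,\gamma,\K,\lambda,J,\rho,\hat\epsilon,\beta$.
\For{$t=1,\dots,T$}
\If{$t=1$ or $\sum_{i=\tau}^{t-1}L_i>1/2$}
\State Set $\tau=t$ and $V_{\tau,T+1}=H$. For $k=T,\dots,\tau$ define
\State $Q_{\tau,k}(x)=\clip\big(\sum_{i<\tau}w_{\tau,i}(x)(r_i+\gamma V_{\tau,k+1}(s_{i+1}))+b'_\tau(x)\big)$,
\State $V_{\tau,k}(s)=\max_aQ_{\tau,k}(s,a)$.
\EndIf
\State Play $a_t\in\arg\max_aQ_{\tau,t}(s_t,a)$.
\EndFor
\end{algorithmic}
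\end{algorithm}

\section{Main Results}
Our main theorem applies to every MDP, and the algorithm is not told $\epsilon_*$.

\begin{theorem}\label{thm:main}
Let $\zeta\in(0,1]$, $p\in(0,1)$ and $R,D\ge1$. Run Algorithm~\ref{alg:main} with
\[
J=\lceil8H\ln(4T)/\zeta\rceil,\qquad\beta=\sigma H\sqrt{D+2\ln(2/p)} .
\]
With probability at least $1-p$, if $D\ge d_{2J-1}(x_{1:T})$, then
\[
\Reg\le(2+\zeta)\,\epsilon_*T+\Oh\Big(HR\sqrt{\lambda T}+H^2D+\sigma H^2\sqrt{TD\big(D+\ln(1/p)\big)}\Big).
\]
\end{theorem}

Under the model assumption the degree is a free parameter.

\begin{theorem}\label{thm:model}
Suppose the $(\rho,\epsilon)$-model assumption holds. Let $J\ge1$, $D\ge1$, $c\ge c_J$ and $p\in(0,1)$. Run Algorithm~\ref{alg:model} with $\hat\epsilon=\epsilon$ and $\beta=\sigma H\sqrt{D+6Jc+2\ln(2/p)}$. With probability at least $1-p$, if $D\ge d_{2J-1}(x_{1:T})$, then
\[
\Reg\le\Oh\Big(H\min\{A,\sqrt D\}\big(\epsilon T+\rho\sqrt{\lambda T}\big)+HD+\sigma H\sqrt{TD\big(D+Jc+\ln(1/p)\big)}\Big).
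\]
If $\epsilon$ is unknown, the choice $\hat\epsilon=0$ gives the same bound with $A=(4T)^{1/(2J)}$ in place of the minimum.
\end{theorem}

The approximation terms $2\epsilon_*T$ and $\epsilon HT$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $|\mathcal A|\ge2$, and fix any algorithm, possibly randomized.
\begin{enumerate}
\item[\rm(I)] Let $|\mathcal S|\ge T$, $R\ge H$ and $\epsilon_0\in(0,1/2]$. For every kernel there is a deterministic MDP with $\epsilon_*\le\epsilon_0$ and $\mathbb E\,\Reg\ge2(1-1/|\mathcal A|)\epsilon_0T-2H$.
\item[\rm(II)] Let $\epsilon\le1-\gamma$. There is an MDP that satisfies the $(2,\epsilon)$-model assumption, for both a linear and a Gaussian RBF kernel with $m=2$, and has $\mathbb E\,\Reg\ge\gamma\epsilon HT/8-2H$.
\end{enumerate}
\end{theorem}

We first compare with \citet{liu} in their own terms, by combining Theorem~\ref{thm:model} with Lemma~\ref{lem:dim}(I).

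\begin{corollary}[Regret for arbitrary kernels]\label{cor:any}
Under the model assumption, Algorithm~\ref{alg:model} with $J=1$ has the following guarantee. With probability at least $1-p$, if $d_\lambda$ and $c_\lambda$ are valid bounds as in Section~\ref{sec:prelim}, then
\[
\Reg\le\Oh\Big(H\sqrt{T\bar d}\,\Big(\rho\sqrt\lambda+\epsilon\sqrt T+\sigma\sqrt{\bar d+c_\lambda+\ln(H/p)}\Big)+H\bar d\Big).
\]
\end{corollary}

\begin{remark}
Since $\ln(1+1/\lambda)\le1/\lambda$, the bound in their main theorem is at least of order
\[
H^{5/2}\sqrt{T\bar d}\,\Big(\rho\sqrt\lambda+\epsilon\sqrt{d_\lambda T}+\sigma\sqrt{\bar d+c_\lambda+\ln(1/p)}\Big).
\]
We gain $H^{3/2}$ in the $\rho$ term, $H^{3/2}\sqrt{d_\lambda}$ in the $\epsilon$ term, and $H^{3/2}$ up to a logarithm of $H$ in the $\sigma$ term. Our additive term may be replaced by $\min\{T,H\bar d\}\le\sqrt{TH\bar d}$, which is at most $\sqrt{\ln(1+1/\lambda)}/H$ times the $\rho$ term of their theorem. For $\lambda>T/2$, which we exclude, their bound is at least of order $T$.
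\end{remark}

For the two concrete kernels, take $\lambda=1/(2R^2T)$, with $R=\rho H$ under the model assumption. Put $\Upsilon=\eta+\ln(4HRT)$, with $\eta=0$ for the linear kernel. We substitute Lemma~\ref{lem:dim}(II) and (III) into the theorems. Each bound below holds with probability at least $1-p$.

\begin{corollary}[Regret for linear kernels]\label{cor:linear}
In every MDP, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:concrete}
\Reg\le(2+\zeta)\epsilon_*T+H^2\big(\Oh(H\Upsilon^2/\zeta)\big)^{m+1}\Big(1+\sigma\sqrt{T\ln(e/p)}\Big).
\end{equation}
Under the model assumption, Algorithm~\ref{alg:model} with $J=1$ and $\hat\epsilon=\epsilon$ satisfies
\[
\Reg\le\Oh\Big(\epsilon H\sqrt{m\Upsilon}\,T+Hm\Upsilon+\sigma Hm^{3/2}\Upsilon\sqrt{T\ln(e/p)}\Big).
\]
\end{corollary}

\begin{corollary}[Regret for Gaussian RBF kernels]\label{cor:gauss}
In every MDP, Algorithm~\ref{alg:main} satisfies \eqref{eq:concrete}. Under the model assumption, Algorithm~\ref{alg:model} with $J=\lceil\ln(4T)\rceil$ and $\hat\epsilon=0$ satisfies
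\[
\Reg\le\Oh(\epsilon HT)+H\big(\Oh(\Upsilon)\big)^{2m+3}\Big(1+\sigma\sqrt{T\ln(e/p)}\Big).
\]
\end{corollary}

\begin{remark}
In Corollary~\ref{cor:gauss} the approximation terms are free of $m$, $\eta$ and $\ln T$, and the norm bounds enter only through logarithms. For deterministic, exactly represented MDPs the regret is polylogarithmic in $T$, whereas \eqref{eq:old} grows as $\sqrt T$. In exchange, the noise term carries a higher power of the logarithm than in \citet{liu}, and in \eqref{eq:concrete} the power of $H$ grows with $m$. Corollary~\ref{cor:any} has neither cost.
\end{remark}

\section{Where Next}
We have determined the coefficient of the approximation error, but we do not claim that the other terms are optimal in $D$ or $H$. In particular, we do not know whether the power of $H$ in \eqref{eq:concrete} must grow with $m$. For rough kernels the high-degree pseudo dimension can be so large that Theorem~\ref{thm:main} is uninformative. Finally, we have not tested the algorithms. High powers of a kernel are badly conditioned, so a numerically stable way to compute \eqref{eq:w} is the first step toward practical use.

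\appendix
\section{Proof of Lemmas~\ref{lem:weights} and~\ref{lem:noise}}
We begin with three facts about $G_{t,j}$. First, the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
G_{t+1,j}(x,x)=G_{t,j}(x,x)-\nu_t\big(1-\ell_{t,j}(x_t)\big)G_{t,j}(x,x_t)^2 .
\end{equation}
In particular $\nu_tG_{t+1,j}(x_t,x_t)=\ell_{t,j}(x_t)$.

Second, the ridge identity
\[
G_{t,j}(x,x)=\min_{\theta\in\mathbb R^{t-1}}\Big\|\phi_j(x)-\sum_{i<t}\theta_i\phi_j(x_i)\Big\|^2+\sum_{i<t}\frac{\theta_i^2}{\nu_i}
\]
and \eqref{eq:nested} show that $G_{t,j}(x,x)$ is nondecreasing in $j$. Hence $\ell_{t,j}(x)\le L_t(x)$ for all $j\le J$.

Third, $G_{t,0}$ is a constant function, with $G_{1,0}=1$ and $G_{t+1,0}=(1-\ell_{t,0}(x_t))G_{t,0}$. By \eqref{eq:balance}, $\ell_{t,0}(x)\le\alpha$. So $(1-\ell_{t,0}(x))G_{t,0}\ge(1-\alpha)^T\ge3/4$. Since $\ell_{t,0}(x)=\nu_t(x)(1-\ell_{t,0}(x))G_{t,0}$, we get
\begin{equation}\label{eq:mass}
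\nu_t(x)\le\frac{4\alpha}3=\frac1{3T},\qquad G_{t,j}(x,x)\ge\frac34 .
\end{equation}

Now fix $t$ and $x$, and abbreviate $\nu=\nu_t(x)$, $\ell_j=\ell_{t,j}(x)$, $L=L_t(x)$ and $w_i=w_{t,i}(x)$. Put
\[
q_j=\frac{A^{-2j}\ell_j}\alpha,\qquad u_j=\sqrt\nu\,(1-\ell_j)\Sigma_{t,j}^{-1}\phi_j(x),\qquad h_{i,j}=\sqrt{\nu_i}\,\langle u_j,\phi_j(x_i)\rangle .
\]
Then $\sum_{j=0}^Jq_j=1$, and $q_J=L$ because $A^{-2J}=\alpha$. The definitions give
\begin{equation}\label{eq:factor}
w_i=\frac1\alpha\sum_{j<J}A^{-2j}h_{i,j}h_{i,j+1}
\end{equation}
and
\begin{equation}\label{eq:normal}
\big(\Sigma_{t,j}+\nu\phi_j(x)\phi_j(x)^*\big)u_j=\sqrt\nu\,\phi_j(x),\qquad\sqrt\nu\,\langle u_j,\phi_j(x)\rangle=\ell_j .
\end{equation}
Pairing the first identity in \eqref{eq:normal} with $u_j$ yields
\begin{equation}\label{eq:row}
\|u_j\|^2+\sum_{i<t}h_{i,j}^2=\ell_j-\ell_j^2\le\ell_j .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
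(I) By \eqref{eq:factor}, \eqref{eq:row} and Cauchy--Schwarz,
\begin{equation}\label{eq:abs}
\sum_{i<t}|w_i|\le\frac1\alpha\sum_{j<J}A^{-2j}\sum_{i<t}|h_{i,j}h_{i,j+1}|\le A_t(x)=A\sum_{j<J}\sqrt{q_jq_{j+1}}\le A .
\end{equation}
If $A^2<2$, the remaining bound is immediate. Otherwise $\sum_jA^{-2j}\le2$, and
\[
A_t(x)=\alpha^{-1/2}\sum_{j<J}A^{-j}\sqrt{q_j\ell_{j+1}}\le\sqrt{2L/\alpha}\le3\sqrt{TL}.
\]

(II) Write $h^{(k)}_{i,j}$ for $h_{i,j}$ at step $k$ and query $x_k$. By \eqref{eq:sm},
\[
\big(h^{(k)}_{i,j}\big)^2=\nu_i\nu_k\big(1-\ell_{k,j}(x_k)\big)^2G_{k,j}(x_i,x_k)^2\le\nu_i\big(G_{k,j}(x_i,x_i)-G_{k+1,j}(x_i,x_i)\big).
\]
The sum over $k>i$ telescopes to at most $\nu_iG_{i+1,j}(x_i,x_i)=\ell_{i,j}(x_i)$. Applying Cauchy--Schwarz over $k$ in \eqref{eq:factor} gives
\[
\sum_{k>i}|w_{k,i}(x_k)|\le\frac1\alpha\sum_{j<J}A^{-2j}\sqrt{\ell_{i,j}(x_i)\ell_{i,j+1}(x_i)}=A_i(x_i)\le A .
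\]

(III) Write $f=\langle\theta,\phi_1(\cdot)\rangle$ with $\|\theta\|=\delta\|f\|_+$. Then $\langle\theta\otimes u_j,\phi_{j+1}(x')\rangle=f(x')\langle u_j,\phi_j(x')\rangle$ for every $x'$. Pair the first identity in \eqref{eq:normal}, at index $j+1$, with $\theta\otimes u_j$:
\[
\langle\theta\otimes u_j,u_{j+1}\rangle+\sum_{i<t}h_{i,j}h_{i,j+1}f(x_i)+\ell_j\ell_{j+1}f(x)=\ell_jf(x).
\]
By \eqref{eq:row}, the first term has absolute value at most $\delta\|f\|_+\sqrt{\ell_j\ell_{j+1}}$. Multiplying by $A^{-2j}/\alpha$ and summing over $j<J$ gives
\[
\Big|\sum_{i<t}w_if(x_i)-f(x)\sum_{j<J}q_j(1-\ell_{j+1})\Big|\le\delta A_t(x)\|f\|_+ .
\]
Finally, $1-\sum_{j<J}q_j(1-\ell_{j+1})=q_J+\sum_{j<J}q_j\ell_{j+1}\in[0,2L]$.

(IV) Cauchy--Schwarz for $G_{t,j}$, together with $G_{t,j}(x_i,x_i)\le G_{i+1,j}(x_i,x_i)$, gives $h_{i,j}^2\le\ell_j\,\ell_{i,j}(x_i)$. Put $q'_j=A^{-2j}\ell_{i,j}(x_i)/\alpha$, so that $\sum_jq'_j=1$. By \eqref{eq:factor},
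\begin{equation}\label{eq:square}
w_i^2\le\Big(\sum_{j<J}\sqrt{q_jq'_j}\,|h_{i,j+1}|\Big)^2\le\sum_{j<J}q_jh_{i,j+1}^2\le LL_i .
\end{equation}
For the second claim, note that for any vectors $\Phi_i$ and masses $\mu_i\ge0$, the quantity
\begin{equation}\label{eq:det}
\ln\det\Big(I+\sum_i\mu_i\Phi_i\Phi_i^*\Big)=\ln\det\Big(I+\big[\sqrt{\mu_i\mu_k}\,\langle\Phi_i,\Phi_k\rangle\big]\Big)
\end{equation}
is nondecreasing in each mass and in the Gram matrix. Using $y/(1+y)\le\ln(1+y)$, then \eqref{eq:mass} and $\kappa^J\preceq\kappa^{2J-1}$, we obtain
\[
\sum_kL_k\le\sum_k\ln\big(1+\nu_kG_{k,J}(x_k,x_k)\big)=\ln\det\Sigma_{T+1,J}\le d_{2J-1}(x_{1:T}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Define
\[
\Phi_i=\frac{\nu_i}{\sqrt\alpha}\bigoplus_{j<J}\phi_{2j+1}(x_i),\qquad U=\frac1{\sqrt\alpha}\bigoplus_{j<J}A^{-2j}\,u_j\otimes u_{j+1}.
\]
The vector $\Phi_i$ depends only on $x_{1:i}$, so it is predictable and does not depend on the query. By \eqref{eq:factor}, $w_i=\langle U,\Phi_i\rangle$. By \eqref{eq:row} and $A\ge1$, we have $\|U\|^2\le\sum_{j<J}q_j\|u_{j+1}\|^2$. With $S_n$ as in Lemma~\ref{lem:self}, \eqref{eq:square} and \eqref{eq:row} give
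\[
\langle U,S_nU\rangle\le\|U\|^2+\sum_{i<t}w_i^2\le\sum_{j<J}q_j\ell_{j+1}\le L .
\]
Hence $|\sum_{i\le n}w_i\xi_i|\le\sqrt L\,\|S_n^{-1/2}\sum_{i\le n}\xi_i\Phi_i\|$.

By \eqref{eq:mass}, $\nu_i^2/\alpha\le4/(9T)$. By \eqref{eq:nested} and $\delta^4\le1/4$, we have $\sum_{j<J}\kappa^{2j+1}\preceq\frac43\kappa^{2J-1}$. Monotonicity of \eqref{eq:det} therefore gives $\ln\det S_n\le d_{2J-1}(x_{1:T})$, and Lemma~\ref{lem:self} finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:dim}}
(I) The map $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices, so
\[
d_1\le\ln(1+T/\lambda)+\ln\det(I+\mathfrak K/\lambda).
\]
\citet{jezequel} show that the last term is at most $\ln\frac{e(T+\lambda)}\lambda\cdot\mathrm{tr}((\mathfrak K+\lambda I)^{-1}\mathfrak K)$. Thus $d_1\le2\bar d$.

For $J=1$, an element of $\mathcal G$ has the form $\delta^{-2}\big(y+f(x)+\langle\K_x,W\K_x\rangle\big)$ with $|y|\le1$, $\|f\|_{\mathcal H}\le2$ and $\|W\|_{\rm HS}\le\sqrt2/\delta$. Cover $y$ at radius $\delta^4/(4H)$ with at most $5H/\delta^4$ points, and rescale the two covers that define $c_\lambda$. The total error is at most
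\[
\delta^{-2}\Big(\frac{\delta^4}{4H}+\frac{\delta^4}{2H}+\frac{\sqrt2\,\delta^5}{32H}\Big)\le\frac{\delta^2}H=\iota .
\]

(II) The matrix $\frac1T[\kappa(x_i,x_k)^n]$ has rank at most $\binom{m+n}n$ and eigenvalues at most $\Lambda^n$. Elements of $\mathcal G$ are polynomials in $\psi(x)$ of degree at most $2J$, bounded by $\Lambda^J$. A ball of radius $\Lambda^J$ in an $N$-dimensional normed space has an $\iota$-cover of size at most $(1+2\Lambda^J/\iota)^N$. Both claims follow.

(III) With $y=\|\psi(x)-\psi(x')\|^2\le4$, we have $\kappa^n=\delta^{-2n}\sum_{l=0}^n\binom nle^{-l\eta y}$. Let $N=\lceil4e^2n\eta+n\ln\Lambda+\ln T\rceil$, and replace each exponential by its Taylor polynomial of degree $N-1$. This changes $\kappa^n$ by at most
\[
\Lambda^n(4n\eta)^N/N!\le\Lambda^ne^{-N}\le1/T .
\]
The result is a polynomial of degree at most $2N$ in $\psi(x)$. So $\frac1T[\kappa(x_i,x_k)^n]$ is within $1/T$ in operator norm of a matrix of rank at most $(2N+1)^m$. Therefore $d_n\le(2N+1)^m\ln(1+\Lambda^n)+1$.

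Elements of $\mathcal G$ have norm at most $\Lambda^{J/2}$ in the RKHS of $\kappa^{2J}$. By the same binomial expansion, each is a sum of $2J+1$ functions, the $l$th having norm at most $\Lambda^{3J/2}$ in the Gaussian RKHS with parameter $l\eta$. The unit ball of that space has log-covering number at most
\[
\big\lceil2(\ln(2/\upsilon)+e^2l\eta)\big\rceil^m\ln(1+4/\upsilon)
\]
at radius $\upsilon$ (\citealp{kuhn}, in the form stated by \citealp{liu}). Take $\upsilon=\iota/((2J+1)\Lambda^{3J/2})$, for which $\ln(1/\upsilon)=\Oh(J\ln(H\Lambda))$, and sum over $l$.\qed

\section{Proof of Main Results}
Define the action gap and the transition noise by
\[
\Delta_t=V_*(s_t)-Q_*(x_t),\qquad\xi_t=\gamma\big(V_*(s_{t+1})-M_*V_*(x_t)\big).
\]
Given the history up to $x_t$, the variable $\xi_t$ is centered and $\sigma H$-sub-Gaussian.

\begin{lemma}\label{lem:gap}
$\big|\Reg-\sum_{t=1}^T(\Delta_t-\xi_t)\big|\le2H$.
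\end{lemma}
\begin{proof}
The quantity $\Theta_t=V_*(s_t)-\sum_{k\ge t}\gamma^{k-t}r_k$ lies in $[-H,H]$ and satisfies $\Theta_t=\Delta_t-\xi_t+\gamma\Theta_{t+1}$. Summing gives $(1-\gamma)\sum_t\Theta_t=\sum_t(\Delta_t-\xi_t)+\gamma(\Theta_{T+1}-\Theta_1)$.
\end{proof}

The next lemma is used only for Theorem~\ref{thm:model}.

\begin{lemma}\label{lem:cover}
There is a data-independent set $\mathcal V$ of at most $e^{(2J+1)c_J}$ functions $\mathcal S\to[0,H]$ such that every $V_{\tau,k}$ with $k\le T$ in Algorithm~\ref{alg:model} is within $400\delta$ of $\mathcal V$ in supremum norm.
\end{lemma}
\begin{proof}
Let $y_i\in[0,H]$ be the regression targets, and put
\[
g_j(x)=G_{\tau,j}(x,x),\qquad F_j(x)=\frac1H\sum_{i<\tau}\nu_iy_i\,G_{\tau,j}(x,x_i)G_{\tau,j+1}(x,x_i).
\]
We first check that $\kappa(x,x)^j-g_j(x)$ and $F_j$ belong to $\mathcal G$. The former is the quadratic form of $I-\Sigma_{\tau,j}^{-1}$ at $\phi_j(x)$. The latter equals $\langle\phi_j(x),P_j\,\mathrm{diag}(y/H)P_{j+1}^*\phi_{j+1}(x)\rangle$, where $P_j$ has columns $\sqrt{\nu_i}\,\Sigma_{\tau,j}^{-1}\phi_j(x_i)$. Both $I-\Sigma_{\tau,j}^{-1}$ and $P_j$ have operator norm at most $1$ and squared Hilbert--Schmidt norm at most $\mathrm{tr}(\Sigma_{\tau,j}-I)\le\Lambda^J$. Composing with the contractions in \eqref{eq:nested} gives membership in $\mathcal G$.

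By \eqref{eq:w},
\[
Q_{\tau,k}=\clip\Big(H\sum_{j<J}\mu_jF_j+b'_\tau\Big),\qquad\mu_j=\frac\nu\alpha A^{-2j}(1-\ell_j)(1-\ell_{j+1}).
\]
Through \eqref{eq:balance}, the quantities $\nu,\ell_j,\mu_j,b'_\tau$ are fixed functions of the positive vector $(g_0(x),\dots,g_J(x))$. By \eqref{eq:abs}, \eqref{eq:mass} and $\ell_j\le\nu\Lambda^j$,
\[
\sum_{j<J}\mu_j|F_j(x)|\le A_\tau(x)\le\frac43\sum_{j<J}\Lambda^{j+1/2}\le2\Lambda^{J-1/2}.
\]
We may therefore cap $b'_\tau$ at $3H\Lambda^{J-1/2}$ without changing $Q_{\tau,k}$.

Use a cover of $\mathcal G$ to replace the $2J+1$ functions $g_j,F_j$ by approximations within $\iota\le1/2$. Raise the approximations of $g_j$ to $3/4$ wherever they fall below it. By \eqref{eq:mass}, each $\ln g_j$ moves by at most $\iota'=4\iota/3$.

The solution $\nu$ of \eqref{eq:balance} is decreasing in each $g_j$ and homogeneous of degree $-1$, so $\ln\nu$ moves by at most $\iota'$. Hence $\ln\ell_j$, $\ln(1-\ell_j)$ and the logarithm of the capped bonus move by at most $2\iota'$, and $\ln\mu_j$ moves by at most $5\iota'$. The relative changes of $\mu_j$ and of the bonus are thus at most $e^{5\iota'}-1\le55\iota$. The new $\mu_j$ are at most $2$, because $g_0\ge3/4$ and $\ell_0\le\alpha\le1/4$ still hold. Altogether $Q_{\tau,k}$ changes by at most
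\[
55\iota\cdot5H\Lambda^{J-1/2}+2JH\iota\le276H\iota\Lambda^{J-1/2}=552\Lambda^{-1/2}\le400\delta .
\]
Taking the maximum over actions does not increase this error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since the regret is at most $T$, we may assume $\epsilon_*\le1$. Write $Q_*=f+\mathfrak e$ with $\|f\|_+\le R$ and $\|\mathfrak e\|_\infty=\epsilon_*$. Then $\|f\|_\infty\le2H$. The choice of $J$ gives $A\le e^{\zeta/(16H)}\le1+\zeta/(8H)$, and therefore
\begin{equation}\label{eq:constants}
1-\gamma A\ge\frac{1-\zeta/8}H,\qquad E:=\frac{(1+A)\epsilon_*}{1-\gamma A}\le(2+\zeta/2)H\epsilon_* .
\end{equation}
With probability at least $1-p$, Lemma~\ref{lem:noise} holds for $(\xi_i)$ at level $p/2$ and $-\sum_t\xi_t\le\sigma H\sqrt{2T\ln(2/p)}$. We work on this event and assume $D\ge d_{2J-1}(x_{1:T})$.

\emph{Confidence intervals.} Let $z_t=v_t-V_*(s_t)$. The $i$th target equals $Q_*(x_i)+\xi_i+\gamma z_{i+1}$. With all sums over $i\le t-2$,
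\begin{equation}\label{eq:decomp}
\begin{aligned}
\widehat Q_t(x)-Q_*(x)={}&\Big[\sum_iw_{t,i}(x)\big(f(x_i)+\xi_i\big)-f(x)\Big]\\
&+\Big[\sum_iw_{t,i}(x)\mathfrak e(x_i)-\mathfrak e(x)\Big]+\gamma\sum_iw_{t,i}(x)z_{i+1}.
\end{aligned}
\end{equation}
The first bracket is at most $b_t(x)$ in absolute value. This follows from Lemma~\ref{lem:weights}(III) and Lemma~\ref{lem:noise}, with Lemma~\ref{lem:weights}(IV) accounting for the omitted index $t-1$. The second bracket is at most $(1+A)\epsilon_*$ in absolute value.

We show by induction that
\begin{equation}\label{eq:interval}
|z_t|\le\omega_t+E .
\end{equation}
If this holds before step $t$, then \eqref{eq:decomp} and the row bound give, for every $x\in\{s_t\}\times\mathcal A$,
\[
|\widehat Q_t(x)-Q_*(x)|\le\Gamma_t(x)+(1+A)\epsilon_*+\gamma AE=\Gamma_t(x)+E .
\]
The choice of $a_t$ then gives $v_t+\omega_t\ge V_*(s_t)-E$. Also $v_t-\omega_t\le Q_*(x_t)+E\le V_*(s_t)+E$. This proves \eqref{eq:interval}.

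\emph{The sum of the radii.} By Lemma~\ref{lem:weights}(IV) and Cauchy--Schwarz,
\[
B:=\sum_tb_t(x_t)\le A\delta RT+6HD+\beta\sqrt{TD}.
\]
The column bound gives $\sum_t\omega_t\le B+\gamma A\sum_t\omega_t$. By \eqref{eq:constants}, $\sum_t\omega_t\le\frac87HB$.

\emph{The sum of the gaps.} Let $C_i=\sum_{t=i+2}^Tw_{t,i}(x_t)$ for $i\in[T]$, and let $C_0=0$. Then $C_T=0$ and $|C_i|\le A$. Applying Lemma~\ref{lem:weights}(III) and (IV) to the constant function $1$ and summing over $t$ gives
\[
\sum_{i=1}^TC_i\ge T-Z,\qquad Z:=A\delta T+3D .
\]
Since $|C_i-1|\le(A-C_i)+(A-1)$, it follows that
\begin{equation}\label{eq:columns}
\sum_{i=1}^T|C_i-1|\le2(A-1)T+Z,\qquad\sum_{t=1}^T(1-\gamma C_{t-1})\le(1-\gamma)T+Z .
\end{equation}
We have $\Delta_t=\widehat Q_t(x_t)-Q_*(x_t)-z_t$. Summing \eqref{eq:decomp} at $x=x_t$ and exchanging the order of summation,
\[
\sum_t\Delta_t\le B+\sum_{i=1}^T(C_i-1)\mathfrak e(x_i)+\sum_{t=1}^T(1-\gamma C_{t-1})(-z_t).
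\]
Each coefficient $1-\gamma C_{t-1}$ lies in $[0,2]$ because $\gamma A<1$. By \eqref{eq:interval}, \eqref{eq:columns} and \eqref{eq:constants},
\begin{align*}
\sum_t\Delta_t&\le B+2\sum_t\omega_t+\big(2(A-1)\epsilon_*+(1-\gamma)E\big)T+(\epsilon_*+E)Z\\
&\le(2+\zeta)\epsilon_*T+4H(B+Z).
\end{align*}
Lemma~\ref{lem:gap} and $\delta T=\sqrt{\lambda T}$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
We may assume $\epsilon\le1$. We treat both choices of $\hat\epsilon$ at once by setting $E'=(\epsilon-\hat\epsilon)H(1+A)$. Let $\tau(t)$ be the value of $\tau$ used at step $t$, and define
\[
\xi'_t=\gamma\big(V_{\tau(t),t+1}(s_{t+1})-M_*V_{\tau(t),t+1}(x_t)\big).
\]
The function $V_{\tau(t),t+1}$ is fixed before $s_{t+1}$ is drawn. So with probability at least $1-p/2$, we have $-\sum_t\xi'_t\le\sigma H\sqrt{2T\ln(2/p)}$. For each $V\in\mathcal V$, apply Lemma~\ref{lem:noise} to $V(s_{i+1})-M_*V(x_i)$ at level $p/(2|\mathcal V|)$. We work on the intersection of these events and assume $D\ge d_{2J-1}(x_{1:T})$.

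\emph{One backup.} For $V=V_{\tau,k+1}$, Lemma~\ref{lem:cover} and the row bound give
\[
\Big|\sum_{i<\tau}w_{\tau,i}(x)\big(V(s_{i+1})-M_*V(x_i)\big)\Big|\le\beta\sqrt{L_\tau(x)}+800\delta A_\tau(x).
\]
For $k=T$ the left side is zero. By \eqref{eq:complete} and Lemma~\ref{lem:weights}(I) and (III),
\[
\Big|\sum_{i<\tau}w_{\tau,i}(x)\mathcal TV(x_i)-\mathcal TV(x)\Big|\le\delta\rho HA_\tau(x)+4HL_\tau(x)+\epsilon H\big(1+A_\tau(x)\big).
\]
Since $\rho H\ge1$, the two right sides sum to at most $b'_\tau(x)+E'$. As $\mathcal TV$ takes values in $[0,H]$, clipping preserves the inequalities
\[
\mathcal TV_{\tau,k+1}-E'\le Q_{\tau,k}\le\mathcal TV_{\tau,k+1}+2b'_\tau+E' .
\]
Backward induction on $k$ gives $V_{\tau,k}\ge V_*-HE'$.

\emph{Telescoping.} Let $z_t=(V_{\tau(t),t}-V_*)(s_t)$, with $\tau(T+1)=\tau(T)$. Then $|z_t|\le H$, $z_t\ge-HE'$, and $\Delta_t=Q_{\tau(t),t}(x_t)-Q_*(x_t)-z_t$. Hence
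\[
\Delta_t-\xi_t\le2b'_{\tau(t)}(x_t)+E'-\xi'_t+\gamma(V_{\tau(t),t+1}-V_*)(s_{t+1})-z_t .
\]
The term $(V_{\tau(t),t+1}-V_*)(s_{t+1})$ equals $z_{t+1}$ unless $\tau$ changes, in which case the two differ by at most $H$. Since $\sum_tL_t\le D$, there are at most $2D$ changes. Also
\[
\sum_t(\gamma z_{t+1}-z_t)\le2H-(1-\gamma)\sum_tz_t\le2H+E'T .
\]
Lemma~\ref{lem:gap} now gives
\begin{equation}\label{eq:last}
\Reg\le2\sum_tb'_{\tau(t)}(x_t)+2E'T+2HD+4H+\sigma H\sqrt{2T\ln(2/p)} .
\end{equation}

\emph{The sum of the bonuses.} By \eqref{eq:sm} and Cauchy--Schwarz,
\[
(1-L_i)G_{i,j}(x,x)\le G_{i+1,j}(x,x)\le G_{i,j}(x,x).
\]
For $\tau=\tau(t)$ we have $\sum_{i=\tau}^{t-1}L_i\le1/2$, so $G_{t,j}(x,x)\le G_{\tau,j}(x,x)\le2G_{t,j}(x,x)$. The first inequality gives $\nu_\tau(x)\le\nu_t(x)$, and the second then gives $L_\tau(x)\le2L_t(x)$. With Lemma~\ref{lem:weights}(I) and (IV),
\[
\sum_tL_{\tau(t)}(x_t)\le2D,\qquad\sum_t\sqrt{L_{\tau(t)}(x_t)}\le\sqrt{2TD},\qquad\sum_tA_{\tau(t)}(x_t)\le T\min\{A,\,2+3\sqrt{2D}\}.
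\]
Substituting these bounds into \eqref{eq:last} proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:gap}, it suffices to bound $\mathbb E\sum_t\Delta_t$ from below. In both parts we draw secret actions $a^*(\cdot)$ independently and uniformly. Some realization then has expected regret at least the average.

(I) Let the process cycle through $T$ distinct states, whatever the actions, and send all other states into the cycle. Set $r_*(s,a)=2\epsilon_0$ if $a=a^*(s)$ and $0$ otherwise, with a fixed $a^*(s)$ off the cycle. Then $V_*=2\epsilon_0H$ is constant and $Q_*$ takes the values $V_*$ and $V_*-2\epsilon_0$. So $Q_*$ is within $\epsilon_0$ of a constant in $[0,H]$, and $\epsilon_*\le\epsilon_0$. Each of the first $T$ states is new, hence $\mathbb E\Delta_t=2\epsilon_0(1-1/|\mathcal A|)$.

(II) The states are pairs $(y,k)\in\{0,1\}\times[2T]$, and the reward is $y$. The next label $k'$ is uniform. Independently, $y'=1$ with probability
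\[
\gamma y+\frac{1-\gamma}2\pm\frac\epsilon2,
\]
with the plus sign exactly when $a=a^*(k)$. Let $\psi$ map $y=0,1$ to the two standard basis vectors of $\mathbb R^2$, and take $\eta=1$.

Let $M$ be the transition operator without the term $\pm\epsilon/2$. For $\|V\|_\infty\le1$ we have $\|MV-M_*V\|_\infty\le\epsilon$. Both $MV$ and $r_*$ are functions of $y$ bounded by $1$. Their norms are at most $\sqrt{2/(1-e^{-2})}\le2$ in either RKHS, so the model assumption holds.

The Bellman equation is solved by a function of $y$ alone, with $V_*(1)-V_*(0)=1/(1-\gamma^2)$. Every action other than $a^*(k)$ therefore has gap $\gamma\epsilon/(1-\gamma^2)\ge\gamma\epsilon H/2$. At each step the label is new with probability at least $1/2$, and at a new label the learner misses the secret action with probability at least $1/2$. Thus $\mathbb E\Delta_t\ge\gamma\epsilon H/8$.
\end{proof}

\end{document}
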